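# A short convergence proof for subspace methods for min–max problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimiaei, Shabani and Breuß showed that their projection-based subspace methods for Lipschitz monotone equations converge globally, have the best-iterate residual rate $O(\ell^{-1/2})$, and converge linearly under local regularity. We derive these results and the resulting complexity bounds from one short lemma: the angle condition imposed at the current iterate is inherited by the accepted trial point. The proof is self-contained. It treats line-search and fixed step sizes together, and it needs no boundedness of the trial points, no comparison lemma for sequences, and no inverse function theorem. It also gives a better decrease constant, and $Q$-linear convergence of the iterates under a local error bound alone.

*2000 AMS Subject Classification: 47J20, 90C56.*

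## 1 Introduction

Monotone operators give a common language for convex minimization and saddle-point problems. If $\Phi(u,v)$ is differentiable and convex–concave, its saddle points are the zeros of $E=(\nabla_u\Phi,-\nabla_v\Phi)$. This leads to the nonlinear monotone equation

$$E(x)=0,\qquad x\in\mathbb R^n, \tag{1}$$

where

$$(E(x)-E(y))^T(x-y)\ge0\qquad\text{for all }x,y\in\mathbb R^n. \tag{2}$$

A hyperplane projection method for (1) moves from $x_\ell$ to a trial point $\bar x_\ell$. It then projects $x_\ell$ onto the hyperplane through $\bar x_\ell$ with normal $E(\bar x_\ell)$. Kimiaei, Shabani and Breuß [4] combine this step with safeguarded directions of conjugate-gradient type, using either a line search (`PLS-S`) or a fixed step size (`PF-S`). Our purpose is to simplify their convergence proof. The closest earlier analyses fall into two groups.

**(i) Methods with a prescribed direction.** For the extragradient method [5] and the projection-type methods of Solodov and Tseng [10], the squared distance to a solution drops by a multiple of the squared residual. Convergence follows by summation, and [10] obtains a linear rate from an error bound. We follow this classical pattern.

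Short recent proofs of this kind are due to Yoon et al. [12] and to Wang and Xia [11]. The first concerns the direction $-E(x_\ell)$, under the condition $\|E(\bar x_\ell)-E(x_\ell)\|\le A\|E(x_\ell)\|$ with $A\le1$. The second concerns a coordinate method for absolute value equations. Both use strong monotonicity for their linear rates, and neither covers the methods of [4].

**(ii) Methods with general directions.** The projected line search goes back to Solodov and Svaiter [8]. Frameworks with general directions were studied by Ou and Li [7] and by Jin, Wang and Deng [3]. The proofs in [3, 4] start from a decrease of order

$$\|x_\ell-\bar x_\ell\|^4/\|E(\bar x_\ell)\|^2$$

and estimate the denominator twice. For convergence, they bound it by a constant, which requires bounded iterates, directions and trial points, and then argue by contradiction. For rates, they bound it again by the residual or by the distance to the solution set. In [3] the first argument has the merit of not using Lipschitz continuity. Under the hypotheses of [4] it can be dropped.

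## 2 Our contribution

Let $X^*$ be the solution set of (1), and put $d_\ell:=\operatorname{dist}(x_\ell,X^*)$. We use the numbering of the original version of [4]. Its main result, given in Theorems 1, 3 and 4 there, has three parts:

- The iterates converge to a solution $x^*$, and $\min_{k\le\ell}\|E(x_k)\|=O(\ell^{-1/2})$.
- A local error bound gives $d_\ell=o(\ell^{-1/2})$.
- A nonsingular Jacobian at $x^*$ gives $R$-linear convergence and $\|E(x_\ell)\|=o(\ell^{-1})$.

A revised version of [4] states more. Under the error bound, $d_\ell$ converges $Q$-linearly, and the iterates and residuals converge $R$-linearly. Under the Jacobian condition, the solution is unique and the iterates converge $Q$-linearly. We prove the statements of both versions, together with the complexity bounds. The simplification has three sources.

(i) **An inherited angle condition.** The projection step has length $\|x_\ell-\bar x_\ell\|$ times the cosine of the angle between $x_\ell-\bar x_\ell$ and $E(\bar x_\ell)$. Lemma 1 bounds this cosine below by a constant, so no fourth-power estimate arises. The inequality behind the lemma also shows that the line search terminates. A bound of this type drives the hybrid projection–proximal point method [9], where a relative error test enforces it. Here it follows from the safeguards already in the algorithm.

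(ii) **One decrease inequality.** Convergence and all rates, for both step-size rules, are read off from inequality (10) below. With a smaller constant, (10) also follows from Lemma 3 and Corollary 1 of [4], but there it becomes available only after a separate convergence proof. Our Lemma 1 and two further lines take the place of Lemmas 1–6, Propositions 2–3 and Corollary 1 of [4].

(iii) **Contraction toward the limit.** We apply (10) to the limit point itself. Both regularity assumptions then give the same contraction, whether or not the limit is an isolated solution. In particular, the error bound alone yields $Q$-linear convergence of the iterates.

Citations below give credit only. No cited result is used in a proof.

## 3 The projection-based subspace framework

As in [4], we assume (2) and the following throughout.

**(A$_{\rm sol}$)** $X^*\ne\emptyset$.

**(A$_{\rm lip}$)** $E$ is Lipschitz continuous with constant $L>0$.

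The parameters are $\Delta,\rho,\zeta\in(0,1)$, $\gamma>1$, and step sizes satisfying

$$0<\mu_{\min}\le\min\{\mu_{\rm init},\ \Delta/(L+\rho)\}. \tag{3}$$

### 3.1 Enforcing the angle and scaling conditions

Let $E(x_\ell)\neq0$, and let $v\in\mathbb R^n$ be a candidate direction. In [4], the first candidate is $-E(x_0)$ and later ones come from one of four families of recursions. We allow any $v$. The method turns $v$ into a direction $p_\ell$, written $p_\ell^{\rm sc}$ in [4], such that

$$-p_\ell^TE(x_\ell)\ge\Delta\|p_\ell\|\,\|E(x_\ell)\|, \tag{4}$$

$$\zeta\|E(x_\ell)\|\le\|p_\ell\|\le\|E(x_\ell)\|. \tag{5}$$

To describe how, put

$$e:=\frac{E(x_\ell)}{\|E(x_\ell)\|},\qquad v_\perp:=v-(e^Tv)e,\qquad \nu:=\frac{\|v_\perp\|}{\sqrt{1-\Delta^2}}.$$

A nonzero candidate satisfying (4) is kept. Any other candidate is replaced by $-E(x_\ell)$ if $\nu=0$, and by $v_\perp-\Delta\nu e$ if $\nu>0$. The first replacement satisfies (4) because $\Delta<1$. The second has norm $\nu$ and component $-\Delta\nu$ along $e$, so it satisfies (4) with equality. It equals the correction $v-tE(x_\ell)$ that [4] adapts from [6], since the quantities used there are $w=\nu^2\|E(x_\ell)\|^2$ and $t=(e^Tv+\Delta\nu)/\|E(x_\ell)\|$.

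Finally, a positive rescaling moves the norm to the nearest point of the interval in (5). This preserves (4).

### 3.2 Overview of the framework

**Algorithm 1.** Choose $x_0\notin X^*$. For $\ell=0,1,\dots$, perform the following steps.

**(S1)** Evaluate $E(x_\ell)$. If it vanishes, set $x_k:=x_\ell$ for all $k>\ell$ and stop.

**(S2)** Form $p_\ell$ as in Section 3.1.

**(S3)** Let $\mu_\ell$ be the first of the values $\mu=\max\{\gamma^{-j}\mu_{\rm init},\mu_{\min}\}$, $j=0,1,\dots$, for which

$$-p_\ell^TE(x_\ell+\mu p_\ell)\ge\rho\mu\|p_\ell\|^2. \tag{6}$$

**(S4)** Put $\bar x_\ell:=x_\ell+\mu_\ell p_\ell$ and

$$x_{\ell+1}:=x_\ell-\lambda_\ell E(\bar x_\ell),\qquad \lambda_\ell:=\frac{(x_\ell-\bar x_\ell)^TE(\bar x_\ell)}{\|E(\bar x_\ell)\|^2}. \tag{7}$$

This is `PLS-S`. The method `PF-S`, with fixed step size $0<\alpha\le\min\{1,\Delta/(L+\rho)\}$, is the case $\mu_{\rm init}=\mu_{\min}=\alpha$. Stopping on a tolerance or an evaluation budget, as in [4], only truncates the sequence.

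The following lemma shows that (S3) and (S4) are well defined, and that (4) carries over to the trial point.

**Lemma 1 (Inherited angle condition).** *Let $E(x_\ell)\ne0$. Then $\mu=\mu_{\min}$ satisfies (6). For every $\mu>0$ satisfying (6), the vector $g:=E(x_\ell+\mu p_\ell)$ is nonzero and*

$$-p_\ell^Tg\ge\bar\Delta\,\|p_\ell\|\,\|g\|,\qquad \bar\Delta:=\frac{\rho\Delta}{\rho+(1+\Delta)L}. \tag{8}$$

*Proof.* For any $\mu>0$, put $r:=\mu\|p_\ell\|$ and $a:=-p_\ell^Tg/\|p_\ell\|$, so that (6) reads $a\ge\rho r$. Since $\|g-E(x_\ell)\|\le Lr$, condition (4) gives

$$\Delta\|E(x_\ell)\|\le a+Lr. \tag{9}$$

For $\mu=\mu_{\min}$, the left side is at least $(L+\rho)r$ by (3) and (5). Hence $a\ge\rho r$.

Whenever $a\ge\rho r$, we have $a>0$, so $g\ne0$. Moreover, by (9) and $r\le a/\rho$,

$$\Delta\|g\|\le\Delta\|E(x_\ell)\|+\Delta Lr\le a+(1+\Delta)Lr\le\Big(1+\frac{(1+\Delta)L}{\rho}\Big)a .$$

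This is (8). ∎

## 4 Global convergence analysis

We combine Lemma 1 with the usual Fejér argument for projection methods [8, 10]. Put

$$c:=\bar\Delta\,\mu_{\min}\,\zeta .$$

**Theorem 1 (Global convergence and baseline rate).** *For all $z\in X^*$ and $\ell\ge0$,*

$$\|x_{\ell+1}-z\|^2\le\|x_\ell-z\|^2-c^2\|E(x_\ell)\|^2. \tag{10}$$

*The iterates converge to some $x^*\in X^*$, and*

$$\sum_{k=0}^\infty\|E(x_k)\|^2\le\frac{d_0^2}{c^2},\qquad \min_{0\le k\le\ell}\|E(x_k)\|\le\frac{d_0}{c\sqrt{\ell+1}}. \tag{11}$$

*Proof.* If $E(x_\ell)=0$, then (10) is trivial. Otherwise let $g:=E(\bar x_\ell)$. By (7), (8) and (5),

$$\lambda_\ell\|g\|=-\mu_\ell\,p_\ell^Tg/\|g\|\ge\bar\Delta\mu_\ell\|p_\ell\|\ge c\|E(x_\ell)\|>0.$$

Monotonicity gives $g^T(\bar x_\ell-z)\ge0$, that is, $g^T(x_\ell-z)\ge\lambda_\ell\|g\|^2$. Therefore

$$\|x_{\ell+1}-z\|^2=\|x_\ell-z\|^2-2\lambda_\ell g^T(x_\ell-z)+\lambda_\ell^2\|g\|^2\le\|x_\ell-z\|^2-\lambda_\ell^2\|g\|^2,$$

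and (10) follows.

Summing (10) and taking the infimum over $z$ gives the first bound in (11). The second follows because a minimum is at most the mean.

By (10), the iterates are bounded, so they have a cluster point $x^*$. Since $E(x_\ell)\to0$ by (11), continuity gives $x^*\in X^*$. By (10) with $z=x^*$, the sequence $\|x_\ell-x^*\|$ is nonincreasing. A subsequence tends to zero, so the whole sequence does. ∎

## 5 Required assumptions for convergence rates

Either of the following conditions will give a linear rate.

**(A$_{\rm eb}$) Local error bound.** There are $\vartheta,\delta>0$ such that $\|E(x)\|\ge\vartheta\operatorname{dist}(x,X^*)$ whenever $\operatorname{dist}(x,X^*)<\delta$.

**(A$_{\rm reg}$) Jacobian regularity.** $E$ is differentiable at the solution $x^*$, and its Jacobian $J$ there is nonsingular.

The second condition is weaker than its counterpart in [4], which also asks for continuous differentiability near $x^*$. It gives $E(x)=J(x-x^*)+o(\|x-x^*\|)$, and hence

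$$\|E(x)\|\ge\tfrac12\sigma_{\min}(J)\,\|x-x^*\|\qquad\text{for all $x$ near }x^*, \tag{12}$$

where $\sigma_{\min}(J)>0$ is the smallest singular value. Since $\|x-x^*\|\ge\operatorname{dist}(x,X^*)$, this already contains Theorem 2 of [4].

## 6 Convergence rate and complexity

### 6.1 Linear convergence and residual decay

The proof uses the standard estimate $\|x_\ell-x^*\|\le2d_\ell$ for Fejér monotone sequences [1, Theorem 2.16], whose derivation we include.

**Theorem 2 (Linear convergence).** *Let $x^*$ be the limit in Theorem 1. Suppose that (A$_{\rm eb}$) holds, or that (A$_{\rm reg}$) holds at $x^*$. Then there are $q\in(0,1)$ and $\ell_0\ge0$ such that, for all $\ell\ge\ell_0$,*

$$\|x_{\ell+1}-x^*\|\le q\|x_\ell-x^*\|,\qquad d_{\ell+1}\le q\,d_\ell. \tag{13}$$

*Consequently, with $M:=\|x_0-x^*\|$,*

$$d_\ell\le\|x_\ell-x^*\|\le Mq^{\ell-\ell_0},\qquad \|E(x_\ell)\|\le LMq^{\ell-\ell_0}. \tag{14}$$

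*In particular, $d_\ell=o(\ell^{-1/2})$ and $\|E(x_\ell)\|=o(\ell^{-1})$.*

*Proof.* We claim that there are $\theta>0$ and $\ell_0$ with

$$\|E(x_\ell)\|\ge\theta\|x_\ell-x^*\|\qquad\text{for all }\ell\ge\ell_0. \tag{15}$$

Under (A$_{\rm reg}$), this follows from (12). Under (A$_{\rm eb}$), note that (10) gives $\|x^*-z\|\le\|x_\ell-z\|$ for every $z\in X^*$. By the triangle inequality, $\|x_\ell-x^*\|\le2d_\ell$. Since $d_\ell\to0$, (15) holds with $\theta=\vartheta/2$.

Decrease $\theta$ if necessary so that $c\theta<1$, and put $q:=\sqrt{1-c^2\theta^2}$. Insert (15) into (10). Choosing $z=x^*$ gives the first inequality in (13). Taking the infimum over $z$ and using $\|x_\ell-x^*\|\ge d_\ell$ gives the second. Finally, (14) follows from (13), because $\|x_{\ell_0}-x^*\|\le M$ and $\|E(x_\ell)\|\le L\|x_\ell-x^*\|$. ∎

**Remark 1 (Uniqueness).** Uniqueness was not needed above, but it also follows from (10), by the classical convexity argument for quasi-nonexpansive maps [2]. Let (A$_{\rm reg}$) hold at some solution $x^*$, and suppose that $z\ne x^*$ is another solution. By (12), the segment $[x^*,z]$ contains a point $x_0\notin X^*$. By (10), one iteration from $x_0$ gives a point $x_1$ strictly closer to both endpoints. Then

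$$\|x^*-z\|\le\|x_1-x^*\|+\|x_1-z\|<\|x_0-x^*\|+\|x_0-z\|=\|x^*-z\|,$$

which is impossible. Hence $X^*=\{x^*\}$.

### 6.2 Complexity analysis

The bounds of [4, Theorem 5] are now immediate.

**Corollary 1 (Iteration and residual-evaluation complexity).** *Let $\varepsilon>0$.*

(i) *Some index $k\le\lceil d_0^2/(c\varepsilon)^2\rceil-1$ satisfies $\|E(x_k)\|\le\varepsilon$.*

(ii) *Under either hypothesis of Theorem 2, $\|E(x_\ell)\|\le\varepsilon$ for all*

$$\ell\ge\ell_0+\max\Big\{0,\Big\lceil\frac{\log(LM/\varepsilon)}{\log(1/q)}\Big\rceil\Big\}.$$

(iii) *Each line search uses at most $C_{\rm LS}:=1+\lceil\log_\gamma(\mu_{\rm init}/\mu_{\min})\rceil$ residual evaluations, and iterations $0,\dots,\ell$ use at most $(C_{\rm LS}+1)(\ell+1)$. Thus accuracy $\varepsilon$ costs $O(C_{\rm LS}\varepsilon^{-2})$ evaluations in case (i) and $O(C_{\rm LS}\log\varepsilon^{-1})$ in case (ii).*

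*Proof.* Parts (i) and (ii) follow from (11) and (14). In (S3), the trial value for $j=C_{\rm LS}-1$ is $\mu_{\min}$, which is accepted by Lemma 1. The only other evaluation in an iteration is the one in (S1). ∎

**Remark 2 (The decrease constant).** The constant in [4, Corollary 1] is $c'=\rho\mu_{\min}^2\zeta^2/(1+L\mu_{\rm init})$. By (3),

$$\mu_{\min}\big(\rho+(1+\Delta)L\big)\le\Delta(1+L\mu_{\rm init}),$$

so $c\ge c'/\zeta$. The experiments in the original version of [4] use $\zeta=10^{-3}$. For this value, the worst-case bound $d_0^2/(c\varepsilon)^2$ is at least $10^6$ times smaller than the one obtained with $c'$.

## 7 Conclusion

In the framework of [4], the line-search test transfers the angle condition from the iterate to the trial point. The projection step is therefore at least a fixed fraction of the trial step, which gives the decrease inequality (10). Summing it yields global convergence and the best-iterate rate. Applying it at the limit point yields $Q$-linear convergence under either local regularity condition.

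## References

[1] H. H. Bauschke and J. M. Borwein. On projection algorithms for solving convex feasibility problems. *SIAM Rev.* **38** (1996), 367–426.

[2] W. G. Dotson, Jr. Fixed points of quasi-nonexpansive mappings. *J. Austral. Math. Soc.* **13** (1972), 167–170.

[3] J. Jin, H. Wang, and K. Deng. Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations. arXiv:2403.14924 (2024).

[4] M. Kimiaei, S. Shabani, and M. Breuß. Subspace methods for min-max problems. arXiv:2609.17375 (2026).

[5] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon* **12** (1976), 747–756.

[6] A. Neumaier and B. Azmi. Line search and convergence in bound-constrained optimization. *Optimization Online* (2019).

[7] Y. Ou and L. Li. A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations. *Numer. Algorithms* **93** (2023), 1639–1660.

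[8] M. V. Solodov and B. F. Svaiter. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 355–369. Springer (1998).

[9] M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. *J. Convex Anal.* **6** (1999), 59–70.

[10] M. V. Solodov and P. Tseng. Modified projection-type methods for monotone variational inequalities. *SIAM J. Control Optim.* **34** (1996), 1814–1830.

[11] H. Wang and Y. Xia. A line-search-free coordinate proximal predictor-corrector method for monotone absolute value equations. arXiv:2608.24346 (2026).

[12] T. Yoon, S. Choudhury, E. Greenberg, and N. Loizou. Polyak-type extragradient methods for monotone root-finding problems. arXiv:2609.26581 (2026).
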